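\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\let\phi\varphi
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf Optimal length of the secret in secret sharing schemes on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The load of a perfect secret sharing scheme is the largest entropy of a share
divided by the entropy of the secret. Csirmaz and Tardos showed that the
optimal load on a tree is $2-1/c$, where $c$ is the maximum core size. Their
scheme shares $c$ field elements at once. We determine how far the secret can
be shortened when arbitrary nonlinear schemes are allowed. On every tree, load
$2-1/c$ is attainable exactly when the secret is uniform on $q^c$ values for
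an integer $q\ge2$. With $\ell$-bit secrets the optimal load exceeds $2-1/c$
by $\Theta(\log\ell/\ell^2)$ in the worst case over all trees. For fixed
$0<\alpha<1$, secrets of $\Theta(\sqrt{c\log c})$ bits are necessary and
sufficient to reach load $2-\alpha/c$ on all trees of maximum core size $c$.
If the number of possible secrets is fixed, the worst optimal load among these
trees is $2-2^{-2^{\Theta(c)}}$.

\medskip
\noindent{\bf Keywords. } Secret sharing scheme; information rate; tree;
short secret; information density.

\noindent{\bf AMS classification numbers. } 94A62, 94A17, 05C05
\end{abstract}

\section{Introduction}\label{sec:intro}

A {\em secret sharing scheme} on a graph $G$ consists of a nonconstant random
variable $\xi$, the {\em secret}, and a random variable $S_v$ for each vertex
$v$, its {\em share}. All of them are discrete and have finite entropy. The
shares at the two ends of any edge must determine $\xi$. A set of vertices
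spanning no edge is {\em unqualified}, and its shares together must be
independent of $\xi$. The {\em load} of the scheme is $\max_vH(S_v)/H(\xi)$,
and $\sigma(G)$ denotes the infimum of the load over all schemes on $G$.
Logarithms are binary, and trees have at least two vertices.

\begin{definition}\rm
Following \cite{CT}, a vertex set $X$ inducing a connected subgraph of $G$ is
a {\em core} if every $v\in X$ can be assigned a vertex $v'\notin X$ whose
only neighbor in $X$ is $v$, so that the vertices $v'$ span no edge. In a tree
it is enough that $X$ is connected and each of its vertices has a neighbor
outside $X$. We write $c(G)$ for the maximum size of a core.

For $m\ge2$ let $\sigma_m(G)$ be the infimum of the load over the schemes on
$G$ whose secret takes exactly $m$ values.
\end{definition}

On a tree, load $2$ is easy to reach for any secret, by splitting the tree
into stars \cite{BDSV}. Csirmaz and Tardos \cite{CT} proved that
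$\sigma(G)\ge2-1/c(G)$ for all graphs, with equality for trees. They obtain
the gain $1/c$ from Stinson's decomposition technique \cite{stinson}, and the
secret in their scheme is a vector of $c$ field elements. Since $c$ can be half
the number of vertices, it is natural to ask whether so long a secret is
needed. For linear schemes it is: if the secret has dimension $k<c$, then some
share has dimension at least $\lceil2k-k/c\rceil=2k$, and nothing is gained.
Entropies need not be integers, so this argument says nothing about general
schemes.

Later work such as \cite{CL,HL} determined $\sigma$ for further sparse graphs,
with no restriction on the secret. The size of the secret is known to matter
in other settings. It can decide whether an ideal scheme exists
\cite{BC,matus}, threshold schemes for one bit need long shares \cite{BGK},
and very long secrets give small load for uniform access structures \cite{AA}.
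Kaced \cite{kaced} studied how to shorten the secret when leakage is allowed.
Recently Julsgaard and Kapre \cite{JK} analyzed the case of equality in an
entropy bound for a structure on seven participants, and found the optimal
linear share size there for each dimension of the secret. For general schemes
on trees we know of no earlier lower bound on $\sigma_m$ better than $2-1/c$.

\medskip

Our first result describes the secrets for which the optimum is attained.

\begin{theorem}\label{thm:exact}
Suppose the graph $G$ has a core of size $c$ and a scheme on $G$ has load
$2-1/c$. Then the secret is uniform on $q^c$ values for an integer $q\ge2$.
Conversely, if $G$ is a tree and $c=c(G)$, then such a scheme exists for every
integer $q\ge2$.
\end{theorem}

Thus the shortest secret of an optimal scheme has exactly $c$ bits, on every
tree. Much shorter secrets suffice to come close to the optimum.

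\begin{theorem}\label{thm:main}
{\rm(i)} For every tree $T$ with $c(T)=c$ and every integer $\ell\ge8$,
$$
  \sigma_{2^\ell}(T)\le 2-\frac1c+\frac{7\log(2ec\ell)}{\ell^2}.
$$
{\rm(ii)} There are absolute constants $a,C>0$ with the following property.
For all positive integers $c$ and $L$ there is a tree $T$ on $2c$ vertices
with $c(T)=c$ such that, for all $2\le m\le2^L$,
$$
  \sigma_m(T)\ge 2-\frac Cc\exp\Big(-\frac{a\,c\log(2L)}{L^2}\Big).
$$
\end{theorem}

The two parts match up to constant factors in the following sense.

\begin{corollary}\label{cor}
{\rm(i)} The supremum of $\sigma_{2^\ell}(T)-\sigma(T)$ over all trees $T$ is
$\Theta(\log\ell/\ell^2)$ as $\ell\to\infty$.

{\rm(ii)} Fix $0<\alpha<1$. The least $\ell$ for which
$\sigma_{2^\ell}(T)\le2-\alpha/c$ holds for all trees with $c(T)=c$ is
$\Theta(\sqrt{c\log c})$ as $c\to\infty$.
\end{corollary}
\begin{IEEEproof}
For the upper bound in (i) use Theorem~\ref{thm:main}(i) if $c\le\ell^2$, and
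the scheme of load $2$ otherwise. For the lower bound take $L=\ell$ and
$c=\lceil B\ell^2/\log(2\ell)\rceil$, where $B>0$ is a constant with
$Ce^{-aB}\le1/2$. The difference is then at least $1/(2c)$.

In (ii), a large multiple of $\sqrt{c\log c}$ suffices by
Theorem~\ref{thm:main}(i). If $L=\lfloor\gamma\sqrt{c\log c}\rfloor$ and $c$
is large, then $c\log(2L)/L^2\ge1/(2\gamma^2)$. So for small $\gamma$
Theorem~\ref{thm:main}(ii) excludes all $\ell\le L$.
\end{IEEEproof}

For a secret of fixed size, say a single bit, some gain is still possible on
every tree, but it may be doubly exponentially small.

\begin{theorem}\label{thm:fixed}
Fix $m\ge2$. Every tree has $\sigma_m(T)<2$, and as $c\to\infty$,
$$
  \sup\{\sigma_m(T): T\text{ is a tree},\ c(T)=c\}=2-2^{-2^{\Theta(c)}}.
$$
The implied constants depend on $m$. The lower bound holds for trees on $2c$
vertices.
\end{theorem}

As in \cite{CT}, we measure shares by their entropy. The lower bounds therefore
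also hold for the logarithm of the number of possible shares. The upper bounds
in Theorems \ref{thm:main} and \ref{thm:fixed} use nonuniform shares, and are
claimed for entropy only.

Our lower bounds start from the entropy method \cite{capocelli}, in particular
from the independent sequence argument \cite{blundo} as applied to cores in
\cite{CT}. Linear entropy inequalities are insensitive to the size of the
secret. We use them to show that certain mutual informations are small, and
then study the distribution of the corresponding information densities.

Section~\ref{sec:exact} contains the first part of Theorem~\ref{thm:exact}.
The lower bounds of Theorems \ref{thm:main} and \ref{thm:fixed} are in
Section~\ref{sec:lower}, and the three constructions are in
Section~\ref{sec:upper}.

\section{Optimal schemes on general graphs}\label{sec:exact}

This section sets up the notation and proves that load $2-1/c$ forces a
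uniform secret on $q^c$ values.

It is well known (see, e.g., \cite{kaced}) that a scheme remains valid if we
keep the conditional distribution of the shares given the secret and put any
other distribution on the possible secrets. This does not change the
distribution of any single share. The endpoints of an edge have entropy at
least $H(\xi)$, so the number $m$ of possible secrets is finite. Making a
nonuniform secret uniform strictly decreases the load. In particular, the
bound $\sigma(G)\ge2-1/c$ shows that the secret in Theorem~\ref{thm:exact} is
uniform. From now on $\xi$ is uniform on $m$ values and $\ell=\log m$, not
necessarily an integer.

We identify vertices with their shares and write unions by juxtaposition. The
{\em information densities} (see \cite{han}) are the random variables
$$
 \iota(A|B)=-\log P(A|B),\qquad \iota(A;B|D)=\iota(A|D)-\iota(A|BD),
$$
where the probabilities are evaluated at the actual outcome. Their expectations
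are $H(A|B)$ and $I(A;B|D)$. They obey the usual chain rules, and each
vanishes with probability one if its expectation is zero. We use four more
properties.
\begin{itemize}
\item[(a)] Every information density $R$ satisfies $\E\,2^{-R}\le1$.
\item[(b)] If $AB$ is unqualified, then $\iota(A|B\xi)=\iota(A|B)$.
\item[(c)] If $uv$ is an edge and $Zu$ is unqualified, then
$\iota(v|Zu\xi)=\iota(v|Zu)-\ell$. In particular,
$H(v|u\xi)=H(v)-\ell-I(u;v)$.
\item[(d)] If $uv$ is an edge and both $Zu$ and $Zv$ are unqualified, then
$\iota(u;v|Z\xi)=\iota(u;v|Z)+\ell$.
\end{itemize}
The first two follow from the definitions. For (c) expand $\iota(v\xi|Zu)$ in
both orders, and for (d) combine (b) and (c). Finally, put
$$
  z(v)=2\ell-\iota(v),\qquad z(A)=\sum_{v\in A}z(v).
$$
Thus $\E z(v)$ is the number of bits that $v$ saves compared with load $2$.

\begin{lemma}\label{lem:uniform}
Let $X$ be a core of size $c$, and suppose $H(v)\le(2-1/c)\ell$ for all
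$v\in X$. Then each share in $X$ is uniformly distributed and has entropy
$(2-1/c)\ell$.
\end{lemma}
\begin{IEEEproof}
Write $A'=\{v':v\in A\}$ for $A\subseteq X$. Fix a spanning tree on $X$; in
this proof connectedness refers to that tree. List $X$ as $v_1,\dots,v_c$ in
any order in which all the sets $X_j=\{v_1,\dots,v_j\}$ are connected. For
$j\ge2$ let $p_j$ be the tree neighbor of $v_j$ in $X_{j-1}$. By (d) and (c),
\begin{align*}
 c\ell&\le\sum_jI(v_j;v_j'|X_{j-1}'\xi)\le\sum_jI(X;v_j'|X_{j-1}'\xi)
   =I(X;X'|\xi)\le H(X|\xi)\\
 &\le H(v_1)+\sum_{j\ge2}H(v_j|p_j\xi)\le\sum_jH(v_j)-(c-1)\ell\le c\ell .
\end{align*}
So equality holds throughout. Each $H(v_j)$ equals $(2-1/c)\ell$, we have
$H(X|X'\xi)=0$, and for every such order
\begin{align}
 I(v_j;v_j'|X_{j-1}')=I(X;v_j'|v_jX_{j-1}'\xi)&=0,\label{eq:tight1}\\
 I(v_j;p_j)=I(v_j;X_{j-1}|p_j\xi)&=0.\label{eq:tight2}
\end{align}
Let $A\subseteq Y\subseteq X$ be connected sets. Listing $A$ first, we get
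$\iota(Y;A'|\xi)=|A|\ell$ from (\ref{eq:tight1}) and (d). Listing $Y$ first,
we get $\iota(Y|\xi)=(|Y|+1)\ell-z(Y)$ from (\ref{eq:tight2}) and (c). Hence
\begin{equation}\label{eq:YA}
  \iota(Y|A'\xi)=(|Y|-|A|+1)\ell-z(Y).
\end{equation}
The case $A=Y=X$ shows that $z(X)=\ell$ with probability one.

Deleting a tree edge $uv$ splits $X$ into connected parts $A\ni u$ and
$B\ni v$. We claim that $z(A)$ is constant. List $A$ first. By
(\ref{eq:tight1}) and (\ref{eq:tight2}),
$$
 P(XX'|\xi)=P(Av|\xi)\,P(B|v\xi)\,P(A'|A\xi)\,P(B'|BA'\xi).
$$
So $A$ is independent of $BB'$ given $vA'\xi$, and therefore
$H(A|vA'\xi)=H(A|BX'\xi)=0$. As $vA'$ is unqualified, (\ref{eq:YA}) gives
$$
  \iota(v|A')=\iota(Av|A'\xi)=\iota(v)-z(A).
$$
Thus $z(A)$ is a function of $vA'$, and the pair $(v,z(A))$ is independent of
$\xi$. On the other hand $z(A)=\ell-z(B)$, and $A$ and $B$ are independent
given $v\xi$, so $z(A)$ is a function of $v\xi$. These two facts show that
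$z(A)$ is a function of $v$ alone. By symmetry $z(B)$ is a function of $u$
alone. Their sum is constant, and $u$ and $v$ are independent by
(\ref{eq:tight2}). This proves the claim.

Now $z(v)$ is $\ell$ minus the sum of $z(A)$ over the components $A$ of $X-v$.
So $z(v)$ is constant, which means that the share of $v$ is uniform.
\end{IEEEproof}

If a share in $X$ takes $N$ values, the lemma gives $N^c=m^{2c-1}$, that is,
$m=(m^2/N)^c$. A rational number whose $c$th power is an integer is itself an
integer. This proves the first part of Theorem~\ref{thm:exact}.

\section{Short secrets on trees}\label{sec:lower}

Here we prove the lower bounds in Theorems \ref{thm:main} and \ref{thm:fixed}.
Both use the following trees.

Let $d,k\ge1$ and $c>10dk$. Start with a vertex $h$ and $d$ disjoint {\em
legs}. A leg is a path $v_0,\dots,v_{4k}$ with $v_0$ joined to $h$, together
with a new neighbor $w_i$ of each $v_i$. This uses $1+2d(4k+1)\le c$ vertices.
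Join further vertices to $h$ until there are $c$ in all, and then attach a new
leaf $x'$ to each of these $c$ vertices $x$. The resulting tree $T(c,d,k)$ has
$2c$ vertices, and its $c$ non-leaf vertices form a largest core.

Consider a scheme on this tree in which every share has entropy at most
$2\ell-\delta$, where $\delta\ge0$. By (c),
\begin{equation}\label{eq:edge}
   H(y|x\xi)\le\ell\qquad\text{for every edge }xy.
\end{equation}
Given a leg, let $T_i$ consist of its vertices $v_j,w_j,v_j',w_j'$ with
$j\ge i$. Call a vertex set {\em $i$-admissible} if it is unqualified and has
no vertex in $T_i$ or adjacent to $T_i$. Define
$$
   \phi_i=\min\{H(v_i|Z): Z\text{ is $i$-admissible}\}-\ell .
$$
Applying (c) to the edge $v_i'v_i$ shows that $\phi_i\ge0$.

One can think of $\phi_i$ as a budget from which the later vertices of the leg
take their savings. The plan is to find a leg whose budget is a small fraction
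of a bit, and to show that so small a budget cannot be passed along without
loss.

Let $Z_j$ be $j$-admissible, $j<4k$. Then $Z_{j+1}=Z_jw_j$ is
$(j+1)$-admissible. For such a sequence of sets write
$$
   J_j=\iota(v_j|Z_j)-\ell,\qquad K_j=\iota(v_j|Z_{j+1}\xi).
$$
Property (c) gives
\begin{align}
 J_j&=K_j+\iota(v_j;w_j|Z_j),\label{eq:JK}\\
 \iota(v_{j+1}|v_jZ_{j+1}\xi)&=\iota(v_{j+1})-\ell-\iota(v_{j+1};v_jZ_j)
    -\iota(v_{j+1};w_j|v_jZ_j\xi).\label{eq:next}
\end{align}
Expanding $\iota(v_jv_{j+1}|Z_{j+1}\xi)$ in both orders, and using (b) and
(\ref{eq:next}), we obtain
\begin{equation}\label{eq:KJ}
 K_j=J_{j+1}+z(v_{j+1})+\iota(v_{j+1};v_jZ_j)
   +\iota(v_{j+1};w_j|v_jZ_j\xi)+\iota(v_j|v_{j+1}Z_{j+1}\xi).
\end{equation}

\begin{lemma}\label{lem:start}
In every leg $\phi_{j+1}\le\phi_j-\delta$ for $j<4k$. In some leg
$\phi_0\le2\ell/d$.
\end{lemma}
\begin{IEEEproof}
For the first statement choose $Z_j$ attaining $\phi_j$ and take expectations
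in (\ref{eq:JK}) and (\ref{eq:KJ}). For the second let $x_1,\dots,x_d$ be the
first vertices of the legs. The set $x_1\dots x_{t-1}$ is $0$-admissible for
leg $t$. By (b) and (\ref{eq:edge}),
$$
 \sum_tH(x_t|x_1\dots x_{t-1})=H(x_1\dots x_d|\xi)
   \le H(h)+\sum_tH(x_t|h\xi)\le2\ell+d\ell .
$$
So the values $\phi_0$ of the $d$ legs add up to at most $2\ell$.
\end{IEEEproof}

For the next three lemmas fix a leg and an index $i\le4k-3$, and put
$$
   \phi=\phi_i,\qquad\psi=\phi_{i+3},\qquad\Delta=\phi-\psi .
$$
Thus $0\le\Delta\le\phi$. To lighten the notation we shift the indices along
the leg so that $i=0$. Let $Z_0$ attain the minimum defining $\phi$, and let
$Z_{j+1}=Z_jw_j$ for $j=0,1,2$.

\begin{lemma}\label{lem:shannon}
The following estimates hold.
\begin{itemize}
\item[\rm(i)] For $j=0,1,2$ we have $\E K_j\le\E J_j\le\phi$, and each of
$$
 I(v_j;w_j|Z_j),\quad I(v_{j+1};v_jZ_j),\quad I(v_{j+1};w_j|v_jZ_j\xi),\quad
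 H(v_j|v_{j+1}Z_{j+1}\xi)
$$
is at most $\Delta$.
\item[\rm(ii)] $H(w_2|v_1v_2Z_2\xi)\ge\ell-2\Delta$.
\item[\rm(iii)] $I(v_2w_2;Z_2|v_1\xi)\le4\Delta$.
\item[\rm(iv)] $\psi\le H(v_2|v_1w_2\xi)\le\phi+4\Delta$ and
$I(v_2;v_1|Z_3\xi)\le5\Delta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (i) follows by taking expectations in (\ref{eq:JK}) and (\ref{eq:KJ}),
since $\E J_0=\phi$, $\E J_3\ge\psi$ and $\E z(v_j)\ge0$.

For every $3$-admissible set $Y$, (b) and (\ref{eq:edge}) give
\begin{equation}\label{eq:psi}
  \psi\le H(v_3|Y\xi)-\ell\le H(v_2|Y\xi).
\end{equation}
Take $Y=Z_2v_2'w_2'$. By (d), both $I(v_2;v_2'|Z_2\xi)$ and
$I(w_2;w_2'|Z_2v_2'\xi)$ are at least $\ell$. Hence
$$
 \psi\le H(v_2w_2|Y\xi)\le H(v_2w_2|Z_2\xi)-2\ell
   \le\phi-\ell+H(w_2|v_2Z_2\xi).
$$
Adding $v_1$ to the last condition lowers that entropy by at most
$H(v_1|v_2Z_2\xi)\le\Delta$. This proves (ii).

By (c) and (\ref{eq:edge}) we have $H(v_2w_2|v_1\xi)\le H(v_2)$. By
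(\ref{eq:next}), (i) and (ii) we have
$H(v_2w_2|v_1Z_2\xi)\ge H(v_2)-4\Delta$. Subtracting gives (iii).

Finally, writing $\iota(v_2|v_1Z_3\xi)$ in two ways yields
\begin{equation}\label{eq:local}
 \iota(v_2|v_1w_2\xi)+\iota(v_2;v_1|Z_3\xi)=K_2+\iota(v_2;Z_2|v_1w_2\xi).
\end{equation}
By (i) and (iii), the right side has expectation at most $\phi+4\Delta$.
Together with (\ref{eq:psi}) for the $3$-admissible set $Y=v_1w_2$, this
proves (iv).
\end{IEEEproof}

The next lemma is the main step. We will see that $K_0$ can be computed
approximately from three different groups of variables. These groups are so
close to being (conditionally) independent that they can rarely agree that
$K_0$ is large. We write $\E[U;F]$ for the expectation of $U$ times the
indicator of the event $F$.

\begin{lemma}\label{lem:loss}
There are absolute constants $0<\varepsilon\le1/4$ and $C_0$ such that
$\phi\le\varepsilon$ implies
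$$
   \phi\le C_0\,\Delta\Big(1+\frac{\ell}{\log(1/\Delta)}\Big),
$$
where the right side is read as $0$ if $\Delta=0$.
\end{lemma}
\begin{IEEEproof}
All implied constants in this proof are absolute. Let $K=K_0$ and
$$
 U_0=J_0,\qquad U_1=J_1+z(v_1)=\ell-\iota(v_1;Z_1),\qquad
 U_2=z(v_1)+z(v_2)+\iota(v_2|v_1w_2\xi).
$$
These are functions of $v_0Z_0$, of $v_1Z_1$, and of $v_1v_2w_2\xi$,
respectively. Combine (\ref{eq:JK}) for $j=0,1,2$, (\ref{eq:KJ}) for $j=0,1$,
and (\ref{eq:local}). They show that $|K-U_j|\le N$ for $j=0,1,2$, where $N$ is
the sum of the absolute values of eleven information densities. By
Lemma~\ref{lem:shannon}, each of these densities $R$ has $\E R\le5\Delta$.

The function $g(t)=2^{-t}-1+t\ln2$ is convex, vanishes at $0$, and is positive
elsewhere. So $|t|=O(g(t))$ for $|t|\ge1/44$. By (a) we have
$\E g(R)\le\E R$. If $N\ge1/4$, then one of the eleven terms has
$|R|\ge N/11\ge1/44$. Therefore
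\begin{equation}\label{eq:noise}
   \E[N;\,N\ge1/4]=O(\Delta).
\end{equation}

Let $\theta=P(K\ge1)$. As $K\ge0$, we have $\theta\le\E K\le\phi$. Given
$Z_1\xi$, at most one value of $v_0$ has probability $p>1/2$, and this is the
only value with $K<1$. Since $p\log(1/p)\le2(1-p)$, we get
$\E[K;\,K<1]\le2\theta$, and so $P(K\ge1/4)\le9\theta$.

Let $F_j$ be the event $U_j\ge1/2$, let $F=F_0\cap F_1\cap F_2$, and let
$\beta=\max_jP(F_j)$. On $F_j$ we have $K\ge1/4$ or $N\ge1/4$, so
$\beta=O(\theta+\Delta)$. If $K\ge1$ and $F$ fails, then $N\ge K/2\ge1/2$.
Thus (\ref{eq:noise}) gives
\begin{equation}\label{eq:split}
  \theta\le P(F)+O(\Delta),\qquad \E K\le2\theta+\E[K;F]+O(\Delta).
\end{equation}

We claim that for every $\lambda>0$
\begin{equation}\label{eq:F}
   \lambda P(F)\le5\Delta+2^{\lambda+2}\beta^{3/2}.
\end{equation}
Recall the Donsker--Varadhan inequality $\E_Pf\le D(P\|Q)+\log\E_Q2^f$, where
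$D$ is relative entropy. For $f$ equal to $\lambda$ times the indicator of an
event $W$ it gives
\begin{equation}\label{eq:DV}
   \lambda P(W)\le D(P\|Q)+2^{\lambda+1}Q(W).
\end{equation}
Let $B$ be the set of values $b$ of $v_1$ with $P(F_2|v_1=b)>\sqrt\beta$. Then
$P(v_1\in B)\le\sqrt\beta$. We cover $F$ by two events.

The first is $W=F_0\cap\{v_1\in B\}$. Let $Q$ be the product of the
distributions of $v_0Z_0$ and of $v_1$. Then $Q(W)\le\beta^{3/2}$ and
$D(P\|Q)=I(v_1;v_0Z_0)\le\Delta$.

The second is $W=F_1\cap F_2\cap\{v_1\notin B\}$. Let $Q$ keep the
distributions of $v_1Z_1$ and of $v_1v_2w_2\xi$, and make them independent
given $v_1$. Again $Q(W)\le\beta^{3/2}$. As $v_1Z_1$ is unqualified,
Lemma~\ref{lem:shannon}(iii) gives
$$
  D(P\|Q)=I(Z_1;v_2w_2\xi|v_1)=I(Z_1;v_2w_2|v_1\xi)\le4\Delta .
$$
Adding the two instances of (\ref{eq:DV}) proves (\ref{eq:F}).

We use (\ref{eq:F}) twice. With $\lambda=1$ and (\ref{eq:split}) it gives
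$\theta=O(\Delta+(\theta+\Delta)^{3/2})$. Here
$\theta+\Delta\le2\varepsilon$, so for small enough $\varepsilon$ we get
$\theta=O(\Delta)$, and then $\beta=O(\Delta)$. If $\Delta=0$, this means
$\phi=\E K=0$ and we are done. Otherwise let $t=\log(1/\Delta)$ and take
$\lambda=t/2$. This gives $P(F)=O(\Delta/t)$.

It remains to bound $K$ on $F$. Since $y\le2^y$ for all real $y$,
$$
   K\le U_1+N\le\ell+t+2^{-t-\iota(v_1;Z_1)}+N .
$$
By (a) and (\ref{eq:noise}),
$$
  \E[K;F]\le(\ell+t+1/4)P(F)+O(\Delta)=O\big(\Delta(1+\ell/t)\big).
$$
The lemma follows from (\ref{eq:split}) and $\phi\le\E K+\Delta$.
\end{IEEEproof}

When $\phi$ is small in terms of $m$, nearly the whole budget is lost in three
steps.

\begin{lemma}\label{lem:square}
For every $m$ there is a constant $C_m\ge1$ such that $\psi\le C_m\phi^2$.
\end{lemma}
\begin{IEEEproof}
Here the implied constants depend on $m$ only. Since $\psi\le\phi$, we may
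assume that $\phi$ is sufficiently small. Put $M=m^2$, and let $y$ be one of
$v_1$, $v_2$, $w_2$.

First we show that each value $b$ of $y$ has probability $p_b\le1/M+2\phi$. In
the three cases let $(x,Z)$ be $(v_0,Z_1)$, $(v_1,Z_2)$ and $(v_2,Z_2v_2')$,
respectively. Then $xy$ is an edge, $Zy$ and $Zy'$ are unqualified, and
$H(x|Z\xi)\le\phi$ by Lemma~\ref{lem:shannon}(i) and (c). Write
$\xi=f(x,y)=g(y,y')$, extending $f$ and $g$ arbitrarily to all pairs of
values. Then
$$
  P(y=b\,|\,Z\xi)=P(y=b\,|\,Z)\le P(g(b,y')=\xi\,|\,Z)=1/m .
$$
Let $\hat x$ be the most likely value of $x$ given $Z\xi$. The error
probability of such a guess is at most the conditional entropy, so
$P(\hat x\ne x)\le\phi$. The event $W=\{f(\hat x,b)=\xi\}$ is determined by
$Z\xi$, and $P(W)\le\phi+P(f(x,b)=\xi)=\phi+1/m$. Hence
$p_b\le\phi+P(W)/m\le1/M+2\phi$.

Call the $M$ most likely values of $y$ {\em typical}, and let $\eta$ be the
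total probability of the others. We have
\begin{equation}\label{eq:sum}
   \sum_bp_b\log\frac1{Mp_b}=H(y)-2\ell\le0 .
\end{equation}
The typical values contribute at least $-O(\phi)$ to this sum. The others have
$p_b\le1/(M+1)$ and contribute at least $\eta\log(1+1/M)$. So $\eta=O(\phi)$,
and consequently $|p_b-1/M|=O(\phi)$ for typical $b$. This improves the
estimate for the typical values:
$$
 \sum_{b\text{ typical}}p_b\ln\frac1{Mp_b}\ge
 \sum_{b\text{ typical}}p_b(1-Mp_b)
 =\eta-\frac1M\sum_{b\text{ typical}}(Mp_b-1)^2\ge-O(\phi^2).
$$
The other values have $p_b\le\eta\le M^{-2}$, so
$\log(1/p_b)\le2\log(1/(Mp_b))$. By (\ref{eq:sum}), the sum of
$p_b\log(1/p_b)$ over them is $O(\phi^2)$. Therefore $\eta=O(\phi^2)$ and
$H(y^*)=O(\phi^2)$, where $y^*$ is obtained from $y$ by merging all typical
values into one.

Next we show that $v_1w_2\xi$ determines $v_2$ on the event that $v_1$, $v_2$
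and $w_2$ are all typical. Lemma~\ref{lem:shannon}(i) gives
$I(v_1;v_2)\le\phi$. Lemma~\ref{lem:shannon}(ii) and (c) give
$$
 \ell-2\Delta\le H(w_2|v_1v_2\xi)
   =H(w_2)-\ell-I(v_2;w_2)-I(v_1;w_2|v_2\xi),
$$
so the last two informations are at most $2\phi$. Let $(b_1,b_2,b_3,s)$ be a
possible value of $(v_1,v_2,w_2,\xi)$ with $b_1,b_2,b_3$ typical. By Pinsker's
inequality, $P(b_1,b_2,s)=P(b_1,b_2)$ and $P(b_2,b_3,s)=P(b_2,b_3)$ are both
at least $M^{-2}-O(\sqrt\phi)$. By the same inequality,
$$
 P(b_1,b_2,b_3,s)\ge\frac{P(b_1,b_2,s)P(b_2,b_3,s)}{P(b_2,s)}-O(\sqrt\phi)
   \ge M^{-4}-O(\sqrt\phi).
$$
If two such quadruples differed only in $b_2$, then every guess of $v_2$ from
$v_1w_2\xi$ would fail with at least this probability. For small $\phi$ this
contradicts $H(v_2|v_1w_2\xi)\le5\phi$, which holds by
Lemma~\ref{lem:shannon}(iv).

Using Lemma~\ref{lem:shannon}(iv) once more, we conclude that
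$$
 \psi\le H(v_2|v_1w_2\xi)\le H(v_2^*)
   +2\ell\,P(v_1\text{ or }w_2\text{ is not typical})=O(\phi^2),
$$
as required.
\end{IEEEproof}

We now return to the original indices.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $d=\lceil2L/\varepsilon\rceil$ and $k=\lfloor(c-1)/(10d)\rfloor$. If
$k=0$, then $c=O(L)$, and for large $C$ the claim follows from
$\sigma(T)=2-1/c$. In this case take any tree on $c$ vertices and attach a
leaf to each vertex.

Suppose $k\ge1$, so that $10dk<c\le20dk$. Consider a scheme on $T(c,d,k)$ with
$\ell\le L$ and load $2-\delta/\ell$. We may assume $\delta\ge0$. By
Lemma~\ref{lem:start}, some leg has $\phi_i\le2\ell/d\le\varepsilon$ for all
$i$. In this leg $\Delta=\phi_i-\phi_{i+3}$ satisfies
$$
   \Delta\ge a_0\,\frac{\log(2L)}L\,\phi_i
$$
with an absolute constant $a_0>0$. This is clear if $\Delta\ge(2L)^{-1/2}$.
Otherwise Lemma~\ref{lem:loss} gives $\phi_i\le3C_0\Delta L/\log(2L)$. Apply
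the inequality for $i=0,3,\dots,3k-3$, and apply Lemma~\ref{lem:start} to the
last $k$ steps of the leg. We get
$$
  k\delta\le\phi_{3k}\le\frac{2\ell}d\exp\Big(-\frac{a_0k\log(2L)}L\Big).
$$
As $dk\ge c/20$ and $k\ge\varepsilon c/(60L)$, this is the required bound on
$\delta/\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $d=\lceil4C_m\ell\rceil$ and $k=\lfloor(c-1)/(10d)\rfloor$, with $c$ large
enough that $k\ge1$. Take a scheme on $T(c,d,k)$ of load $2-\delta/\ell\le2$.
Some leg has $C_m\phi_0\le1/2$, and $C_m\phi_{i+3}\le(C_m\phi_i)^2$ by
Lemma~\ref{lem:square}. Hence $\delta/\ell\le\phi_{3k}\le2^{-2^k}$, where
$k=\Omega(c)$.
\end{IEEEproof}

\section{Constructions}\label{sec:upper}

It remains to give the schemes. All three are built from the usual scheme on a
star, in the spirit of \cite{stinson}. Suppose the edges of the tree $T$ are
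oriented and the secret is $s\in\mathbb Z_q$. Choose independent uniform
elements $r_v\in\mathbb Z_q$. Give $v$ the element $s-r_u$ for each edge
$u\to v$, and also $r_v$ if $v$ has an outgoing edge. Every edge recovers $s$.
For each $u$ an unqualified set sees at most one of $r_u$ and $s-r_u$, so it
learns nothing.

We apply this independently to each coordinate of a secret in $\mathbb Z_q^k$.
The orientations may depend on a random variable $\omega$, which is
independent of the secret and is added to every share. Let $\Omega$ be the set
of pairs $(i,t)$, where $1\le i\le k$ and $t$ is a value of $\omega$. Give
$(i,t)$ the mass $\mu(i,t)=P(\omega=t)$, so that $\mu(\Omega)=k$. To specify a
scheme we choose complementary subsets $A(u,v)$ and $A(v,u)$ of $\Omega$ for
each edge $uv$. The edge is oriented $u\to v$ in coordinate $i$ if
$(i,\omega)\in A(u,v)$. Counting the expected number of elements that $v$
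receives, we get
\begin{equation}\label{eq:cost}
 H(v)\le H(\omega)+\Lambda(v)\log q,\qquad
 \Lambda(v)=\sum_u\mu(A(u,v))+k-\mu\Big(\bigcap_uA(u,v)\Big),
\end{equation}
where $u$ runs over the neighbors of $v$.

Let $c=c(T)$. The star packing lemma of Csirmaz and Tardos
\cite[Lemma III.1]{CT} states that some multiset of stars in $T$ covers every
edge exactly $c$ times and every vertex at most $2c-1$ times. Fix a center for
each star. Let $n(u,v)$ count the stars with center $u$ that contain the edge
$uv$, and let $n_v=\min_un(u,v)$. The vertex $v$ is the center of at least
$c-n_v$ stars, so
\begin{equation}\label{eq:packing}
   n(u,v)+n(v,u)=c,\qquad\sum_un(u,v)+c-n_v\le2c-1 .
\end{equation}
Fix also a proper coloring of $T$ in black and white.

\begin{IEEEproof}[Proof of the second part of Theorem~\ref{thm:exact}]
Let $\omega$ be constant and $k=c$. For a black vertex $u$ and a white
neighbor $v$, let $A(u,v)$ consist of the first $n(u,v)$ coordinates. For any
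fixed $v$ the sets $A(u,v)$ are all initial segments or all final segments, so
their intersection has $n_v$ elements. By (\ref{eq:cost}) and
(\ref{eq:packing}), $H(v)\le(2c-1)\log q$.
\end{IEEEproof}

For an $\ell$-bit secret we would like $A(u,v)$ to have mass $n(u,v)\ell/c$,
which is usually not an integer. We realize the fractional parts by rare
values of $\omega$, which add little entropy.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
The case $c=1$ is covered by Theorem~\ref{thm:exact}, so let $c\ge2$. Take
$q=2$ and $k=\ell$, and put $\gamma=\ell/c$. Let $\omega=0$ with probability
$1-7/\ell$, and let $\omega$ take $14c$ other values with probability
$1/(2c\ell)$ each. Then $H(\omega)\le(7/\ell)\log(2ec\ell)$. By
(\ref{eq:cost}), it is enough to achieve $\Lambda(v)\le2\ell-\gamma$ for all
$v$.

Call the $\ell$ points $(i,0)$ {\em large} and the other points {\em small}.
Every mass below is an integer multiple of $1/(2c\ell)$, the mass of a small
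point. Call a subset of $\Omega$ {\em $j$-divisible} if it has no large point,
or if its small points have total mass at least $j$. From a $j$-divisible set
with $j\ge1$ we can remove a subset of any prescribed mass, up to the total,
and leave a $(j-1)$-divisible set. To do so, take as many large points as fit
and fill up with small ones. This either uses all large points or uses small
points of total mass less than $1$.

Split $\Omega$ into a black and a white half, each of mass $\ell/2$,
containing $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$ large points. This
is possible, and both halves are $3$-divisible, because
$\ell/2-(1-7/\ell)(\ell+1)/2>3$. From each half remove a {\em base set} of
mass $\gamma$ by the above rule.

Call $v$ {\em light} if $n_v\le c/2$, and {\em heavy} otherwise. For a light
$v$ we choose a set $B_v$ of mass $n_v\gamma$ in the half of its own color. If
$n_v=0$, it is empty. Otherwise it is the base set together with a further
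subset chosen by the rule. In both cases the rest of the half is
$1$-divisible. We will ensure that
\begin{equation}\label{eq:light}
  B_v\subseteq A(u,v)\quad\text{and}\quad\mu(A(u,v))\le n(u,v)\gamma
  \qquad\text{whenever $v$ is light.}
\end{equation}
By (\ref{eq:packing}), this gives $\Lambda(v)\le(2c-1)\gamma=2\ell-\gamma$ for
all light vertices.

Let $uv$ be an edge with two light ends. The sets $B_u$ and $B_v$ lie in
different halves. So $\Omega\setminus(B_u\cup B_v)$ is a union of two
$1$-divisible sets, and is itself $1$-divisible. Split it into parts of mass
$(n(u,v)-n_v)\gamma$ and $(n(v,u)-n_u)\gamma$. Adding $B_v$ to the first and
$B_u$ to the second gives $A(u,v)$ and $A(v,u)$ as in (\ref{eq:light}).

Now let $v$ be heavy. By (\ref{eq:packing}), it has at most two neighbors, and
they are light. If $v$ has a single neighbor $u$, put $A(v,u)=B_u$. This
satisfies (\ref{eq:light}) at $u$, and $\Lambda(v)=\ell$. If $v$ has two
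neighbors $u_1,u_2$, then (\ref{eq:packing}) gives $n(v,u_j)\ge1$ for $j=1,2$.
Let $D$ be the base set of their common color, and put
$A(v,u_j)=B_{u_j}\cup D$. This set has mass
$\max(n_{u_j},1)\gamma\le n(v,u_j)\gamma$, so (\ref{eq:light}) holds at $u_j$.
Both $A(u_1,v)$ and $A(u_2,v)$ avoid $D$, so
$\Lambda(v)=\ell+\mu(A(u_1,v)\cup A(u_2,v))\le2\ell-\gamma$.
\end{IEEEproof}

For a secret of fixed size we cannot afford to reveal $\omega$. In the last
scheme a vertex profits from a rare event without being told that it occurred,
and is told only about much rarer events.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Root $T$ at a leaf. Let the {\em rank} $\rho(v)$ be $0$ if $v$ has no child,
$1$ if it has exactly one child, and one more than the largest rank of a child
otherwise. If $\rho(v)\ge1$, follow children of largest rank from $v$ until a
vertex of rank $1$ is reached. This path is a core with $\rho(v)$ vertices, so
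$\rho(v)\le c$. A non-root vertex and its children of positive rank also form
a core, so there are fewer than $c$ such children.

Let $\tau=(Bc\ell)^{-4}$, where the absolute constant $B$ is so large that
$2c\tau\le1$ and
\begin{equation}\label{eq:tau}
   p\,(\log(e/p)+c\ell)\le\sqrt p/(4c)\qquad\text{for }0<p\le\tau .
\end{equation}
Put $p_j=\tau^{4^{c-j}}$ for $1\le j\le c$, so that $p_{j-1}=p_j^4$. Let
$\omega$ take each of the values $(j,\text{black})$ and $(j,\text{white})$
with probability $p_j$, and the value $0$ otherwise. A non-root vertex is {\em
active} if $\omega$ is the pair formed by its rank and its color. Adjacent
vertices are never both active.

Let $s\in\mathbb Z_m$ be the secret, and choose independent uniform elements
$r_v\in\mathbb Z_m$. The share of $v$ has up to three parts.
\begin{itemize}
\item If $v$ has a parent $x$, it gets $a_v$. This is $r_v$ if $v$ is active,
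and $s-r_x$ otherwise.
\item If $v$ has a child, it gets $b_v$. This is $s-r_u$ if $u$ is the only
child of $v$ and $u$ is active, and $r_v$ otherwise.
\item If $v$ has at least two children, it gets the list $t_v$ of its active
children $u$, together with the elements $s-r_u$.
\end{itemize}
Let $u$ be a child of $v$. If $u$ appears in $t_v$, they recover $s$ as
$a_u+(s-r_u)$. In all other cases $s=a_u+b_v$. For every fixed $\omega$, only
$u$ can hold $r_u$ and only its neighbors can hold $s-r_u$. So an unqualified
set learns nothing.

The root and the childless vertices hold one element each. Let $v$ be any other
vertex, and put $p=p_{\rho(v)}$. The difference $a_v-b_v$ is zero if $v$ is
active and uniform otherwise. Its total variation distance from the uniform
distribution is $p(1-1/m)\ge p/2$. By Pinsker's inequality,
$$
   H(a_vb_v)\le H(a_v)+H(a_v-b_v)\le2\ell-p^2/2 .
$$
If $v$ gets a list, then all its children have rank below $\rho(v)$, and those
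of rank $j\ge1$ are active together with probability $p_j$. By (\ref{eq:tau}),
$$
   H(t_v)\le\sum_{1\le j<\rho(v)}p_j\,(\log(e/p_j)+c\ell)\le p^2/4 .
$$
So the load is at most $2-p_1^2/(4\ell)$. This is less than $2$, and for fixed
$m$ it is $2-2^{-2^{O(c)}}$.
\end{IEEEproof}

\end{document}
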